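# Stochastic Hypergradients Converge at the Euclidean Rate in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic implicit differentiation (SID) estimates the hypergradient of a bilevel problem by running stochastic solvers on a fixed-point equation and on a linear system. Its known guarantees are derived from the errors of these two solvers. We show that neither subproblem has to be solved. If the lower-level map is a contraction in an arbitrary norm, both subproblems may require a number of samples linear in the dimension. Nevertheless, for smooth problems with bounded noise variance, SID has mean square error $O(1/n)$ after $n$ samples, with a constant that depends on neither the norm nor the dimensions. The reason is smoothness in the hyperparameter, which plays no role in the Euclidean theory. If the derivatives with respect to the hyperparameter are only $\alpha$-Hölder in it, the minimax error over all norms is of order $n^{-2\alpha/(1+\alpha)}$, and SID attains it without knowing $\alpha$.

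## 1 Introduction

We consider bilevel problems whose lower level is a fixed-point equation,

$$\min_{\lambda\in\mathbb R^m} f(\lambda):=E(w(\lambda),\lambda)\quad\text{subject to}\quad w(\lambda)=\Phi(w(\lambda),\lambda)\in\mathbb R^d, \tag{1}$$

where $\Phi(\cdot,\lambda)$ is a contraction observed through unbiased samples. Grazzi, Pontil and Salzo (2021) proposed SID to estimate $\nabla f(\lambda)$. The method approximates $w(\lambda)$, approximates the solution of an adjoint linear system, and substitutes both into the formula for $\nabla f(\lambda)$. Their main theorem bounds the resulting error by the Euclidean mean square errors of the two approximations.

Many fixed-point maps, however, contract in a norm that is far from Euclidean. Bellman operators contract in $\ell_\infty$, and updates of probability distributions typically contract in $\ell_1$. This issue is specific to formulation (1). If a lower-level *objective* is smooth and strongly convex in some norm, its Hessian defines a Euclidean norm that matches it up to the square root of the condition number.

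In a general norm, averaging need not reduce noise. For instance, an empirical distribution on $n\ll d$ points is far in $\ell_1$ from the uniform distribution that generated it. This leads to our question: *can SID be accurate when neither of its subproblems can be solved?* Our contributions are the following.

- We bound the error of SID by two *weak errors* of the solvers, which are never larger than their mean square errors (Theorem 3.2). The main step shows that the squared hypergradient error is comparable to a smooth function of the lower-level iterate, although the hypergradient formula itself is only Lipschitz.
- We show that stochastic fixed-point iterations have weak errors $O(1/n)$ in every norm (Theorems 4.1 and 4.2). Hence SID has mean square error $O(1/n)$, uniformly in the norm, $d$ and $m$ (Theorem 5.1). This includes problems on which no estimator can approximate either subproblem (Proposition 6.1).
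- We determine the minimax rate under $\alpha$-Hölder dependence on a scalar $\lambda$. It is $\min\{\log d/n,\ n^{-2\alpha/(1+\alpha)}\}$ in $\ell_\infty^d$, and $n^{-2\alpha/(1+\alpha)}$ in the worst norm (Theorem 6.2).

All proofs are in the supplementary material.

**Related Work.** Approximate implicit differentiation was analyzed by Pedregosa (2016) and Grazzi et al. (2020). Stochastic versions were studied by Ghadimi and Wang (2018), Grazzi et al. (2021) and Arbel and Mairal (2022). Grazzi et al. (2023) added a minibatch to the last step of SID and obtained mean square error $O(1/n)$. All these analyses are Euclidean. For conditional-moment problems, El Khoury et al. (2026) obtain parametric rates under entropy and approximation conditions on the nuisance classes. We need no such conditions.

Bounds for contractive stochastic approximation in other norms depend on the geometry of the space. They contain $\log d$ in $\ell_\infty$ (Wainwright, 2019), or the constants of a smooth equivalent norm (Chen et al., 2020; Diakonikolas, 2026). The closest results are the seminorm bounds of Mou et al. (2022). Their leading term can be dimension-free, but the required sample size and the higher-order terms involve entropy integrals of the dual ball.

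We borrow three ideas. The proof of Theorem 4.1 interpolates along the deterministic dynamics, as is standard in weak error analysis (Talay and Tubaro, 1990; Gast, 2017; Chassagneux et al., 2022). That technique needs test functions with a Lipschitz derivative, so it does not apply directly to the hypergradient. Theorem 4.2 follows the classical Monte Carlo principle that a linear functional of a solution is easier to estimate than the solution (Forsythe and Leibler, 1950). Finally, our test function is a regularized gap function in the sense of Fukushima (1992). Chen et al. (2020) also use an envelope as a Lyapunov function. Theirs smooths the norm of the lower-level space, while ours is taken over the hyperparameter.

**Notation.** Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$, $\|\cdot\|_*$ is its dual, and $|\cdot|$ is the Euclidean norm on $\mathbb R^m$. Matrices of size $d\times d$ and $d\times m$ carry the induced operator norms. Gradients in $w$ are measured in $\|\cdot\|_*$. We write $\nabla_i$ and $\partial_i$ for the gradient and Jacobian in the $i$-th argument, $e_i$ for the coordinate vectors, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$.

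| Symbol | Description |
|---|---|
| $q$, $\kappa=1/(1-q)$ | Contraction constant and condition number |
| $\alpha$ | Hölder exponent in $\lambda$ |
| $s_0,s_1,s_2$ | Noise levels of $\Phi$, $\partial_1\Phi$, $\partial_2\Phi$ |
| $G(w,\lambda)$ | Hypergradient formula evaluated at $w$ |
| $\mathcal W,\mathcal N$ | Weak errors for the two subproblems |
| $t,k,b$ | Numbers of samples in the three steps of SID |

## 2 Stochastic Hypergradients in a General Norm

Let $\alpha\in[0,1]$. The main case is $\alpha=1$.

**Assumption A($\alpha$).** The maps $\Phi$ and $E$ are continuously differentiable on $\mathbb R^d\times\mathbb R^m$, and:

1. $\|\partial_1\Phi\|\le q<1$, and $\|\partial_2\Phi\|$, $\|\nabla_1E\|_*$, $|\nabla_2E|$ are at most $1$;
2. $\partial_1\Phi$, $\partial_2\Phi$, $\nabla_1E$, $\nabla_2E$ are $1$-Lipschitz in $w$;
3. $\partial_2\Phi$ and $\nabla_2E$ change by at most $|\lambda-\lambda'|^\alpha$ when $\lambda$ is replaced by $\lambda'\neq\lambda$.

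The value $1$ is a choice of units. Any finite constants can be reduced to $1$ by rescaling first the norm, then $\lambda$, then $E$.

By the implicit function theorem, $\nabla f(\lambda)=G(w(\lambda),\lambda)$, where

$$\begin{aligned}G(w,\lambda)&=\nabla_2E(w,\lambda)+\partial_2\Phi(w,\lambda)^\top v(w,\lambda),\\ v(w,\lambda)&=(I-\partial_1\Phi(w,\lambda)^\top)^{-1}\nabla_1E(w,\lambda).\end{aligned} \tag{2}$$

**Assumption B.** There are a random variable $\zeta$ and measurable functions $\hat\Phi,\hat J_1,\hat J_2$ of $(w,\lambda,\zeta)$ such that, at every $(w,\lambda)$, their means are $\Phi,\partial_1\Phi,\partial_2\Phi$ and their variances are at most $s_0^2,s_1^2,s_2^2$, respectively.

Grazzi et al. (2021) take $\hat J_i=\partial_i\hat\Phi$, and so do our lower bounds. Relative to their hypotheses, we add item 3 of Assumption A, global bounds on $\partial_2\Phi$ and $\nabla_2E$, and a uniform bound on $\mathbb V[\hat\Phi]$. With $\alpha=1$, item 3 is the usual condition ensuring that $f$ has a Lipschitz gradient. Section 6 shows that neither item 3 nor the variance bound can simply be dropped.

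> **Algorithm 1: SID** (Grazzi et al., 2021, 2023). The three steps use independent samples.
>
> 1. Run $t$ steps of a stochastic solver for the fixed point, obtaining $w_t$.
> 2. Run $k$ steps of a stochastic solver for $v(w_t,\lambda)$, obtaining $v_k(w_t)$.
> 3. Return $\hat\nabla f(\lambda)=\nabla_2E(w_t,\lambda)+\frac1b\sum_{i=1}^b\hat J_2(w_t,\lambda,\zeta_i)^\top v_k(w_t)$.

## 3 Mean Square Error Bound from Weak Errors

Fix $\lambda$, and write $w^*=w(\lambda)$ and $\mathrm{MSE}=\mathbb E|\hat\nabla f(\lambda)-\nabla f(\lambda)|^2$.

**Definition 3.1.** A *test function* is a map $V:\mathbb R^d\to[0,\infty)$ with $V(w^*)=0$ such that, for every $w$, there is $g$ with $\|g\|_*\le1/\kappa$ and

$$V(w+x)\le V(w)+\langle g,x\rangle+\|x\|^2\quad\text{for all }x. \tag{3}$$

The *weak errors* of random vectors $W$ and $\Delta$ are

$$\mathcal W(W)=\sup_{V\text{ test function}}\mathbb E\,V(W),\qquad \mathcal N(\Delta)=\sup_{M\in\mathbb R^{d\times m},\ \|M\|\le1}\mathbb E|M^\top\Delta|^2 .$$

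Test functions are continuous by (3). At $w=w^*$, nonnegativity forces $g=0$, so $V(w)\le\|w-w^*\|^2$. Thus $\mathcal W(W)\le\mathbb E\|W-w^*\|^2$, and clearly $\mathcal N(\Delta)\le\mathbb E\|\Delta\|_*^2$. The next assumption is therefore weaker than a mean square rate for each solver.

**Assumption C.** We have $\mathcal W(w_t)\le\rho(t)$ with $\rho(t)>0$, and $\mathcal N(v_k(w)-v(w,\lambda))\le\sigma(k)$ for every $w$.

A general Lipschitz function of $W$, such as $\|W-w^*\|$, is not controlled by $\mathcal W(W)$. The hypergradient formula is.

**Theorem 3.1.** *Let $W$ be a random vector and let $\rho>0$ satisfy $\mathcal W(W)\le\rho$.*

*(i) Under Assumption A(1), $\ \mathbb E|G(W,\lambda)-\nabla f(\lambda)|^2\le432\,\kappa^4\rho$.*

*(ii) Under Assumption A($\alpha$), $\ \mathbb E|G(W,\lambda)-\nabla f(\lambda)|^2\le6000\,m\,\kappa^6\rho^{2\alpha/(1+\alpha)}$.*

To see why, note that any $w$ is the exact fixed point of $\Phi(\cdot,\lambda)$ shifted by the constant $w-\Phi(w,\lambda)$. Then $G(w,\lambda)$ is the exact hypergradient of the shifted problem. Its squared distance from $\nabla f(\lambda)$ can be read off from the *values* of the shifted upper-level objective near $\lambda$. These values have one more derivative in $w$ than $G$ has.

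**Theorem 3.2 (MSE bound for SID).** *Under Assumptions A(1), B and C,*

$$\mathrm{MSE}\le864\,\kappa^4\rho(t)+2\sigma(k)+\frac{4s_2^2(\kappa^2+\sigma(k))}{b}.$$

*Under A($\alpha$), B and C, the same holds with the first term replaced by $12000\,m\,\kappa^6\rho(t)^{2\alpha/(1+\alpha)}$.*

For $\alpha=1$, the coefficient of $\rho(t)$ has the same order $\kappa^4$ as in Theorem 3.4 of Grazzi et al. (2021). We have not optimized numerical constants.

## 4 Weak Errors of Stochastic Fixed-Point Iterations

We study the stochastic Krasnoselskii–Mann iteration with step sizes

$$\eta_j=\frac{2\kappa}{\gamma+j},\qquad\gamma\ge4\kappa. \tag{4}$$

**Theorem 4.1 (Nonlinear maps).** *Let $T:\mathbb R^d\to\mathbb R^d$ have fixed point $w^*$ and a $1$-Lipschitz Jacobian with $\|\partial T\|\le q$. From a deterministic $w_0$, let*

$$w_{j+1}=w_j+\eta_j\big(T(w_j)+\xi_j-w_j\big),$$

*where $(\xi_j)$ is a martingale difference sequence with $\mathbb E\|\xi_j\|^2\le s_0^2$. Then*

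$$\mathcal W(w_t)\le\Big(\frac{\gamma}{\gamma+t}\Big)^4\|w_0-w^*\|^2+\frac{8\kappa^2s_0^2}{\gamma+t}.$$

**Remark 4.1.** The noise has to be bounded only along the iterates. Suppose that $\xi_j=\hat T(w_j,\zeta_j)-T(w_j)$ for an unbiased estimator $\hat T$, that every $\hat T(\cdot,z)$ is $q$-Lipschitz, and that $\mathbb V[\hat T(w^*,\zeta)]\le s^2$. Then

$$\|w_{j+1}-w^*\|\le(1-\eta_j/\kappa)\|w_j-w^*\|+\eta_j\|\hat T(w^*,\zeta_j)-w^*\|.$$

By Minkowski's inequality and induction, $\mathbb E\|w_j-w^*\|^2\le R^2$ with $R=\max\{\|w_0-w^*\|,\kappa s\}$. Hence the theorem applies with $s_0=s+2R$.

In the linear system the noise is multiplicative and the samples need not be contractions, so the norm of the iterates may grow. The weak error still decreases.

**Theorem 4.2 (Linear maps).** *Let $\|J\|\le q$, $\|g\|_*\le1$ and $v^*=(I-J^\top)^{-1}g$. Let $(Z_j)$ be independent random matrices with mean $J$ and variance at most $s_1^2$. Set $v_0=0$ and*

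$$v_{j+1}=v_j+\eta_j\big(Z_j^\top v_j+g-v_j\big).$$

*If also $\gamma\ge8\kappa^2s_1^2$, then $\mathcal N(v_k-v^*)\le2\kappa^2\gamma/(\gamma+k)$.*

## 5 SID without Solving the Subproblems

We now use the solvers of Grazzi et al. (2021) in Algorithm 1:

$$\begin{aligned}w_{j+1}&=w_j+\eta_j\big(\hat\Phi(w_j,\lambda,\zeta_j)-w_j\big),\\ v_{j+1}&=v_j+\eta_j\big(\hat J_1(w_t,\lambda,\zeta'_j)^\top v_j+\nabla_1E(w_t,\lambda)-v_j\big),\qquad v_0=0.\end{aligned}\tag{5}$$

The step sizes are those of (4), with $\gamma=\max\{4\kappa,8\kappa^2s_1^2\}$. The method never evaluates the norm.

**Theorem 5.1 (Euclidean rate in every norm).** *Under Assumptions A(1) and B, for every norm and all $d,m$, SID with the solvers (5) satisfies*

$$\mathrm{MSE}\le864\,\kappa^4\Big(\frac{\gamma}{\gamma+t}\Big)^4\|w_0-w(\lambda)\|^2+\frac{6912\,\kappa^6s_0^2}{\gamma+t}+\frac{4\kappa^2\gamma}{\gamma+k}+\frac{12\,\kappa^2s_2^2}{b}.$$

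*Proof.* Insert Theorems 4.1 and 4.2 into Theorem 3.2, and use $\sigma(k)\le2\kappa^2$ in the last term. ∎

The term $\kappa^6s_0^2/t$ has the same order as in the Euclidean bound of Grazzi et al. (2021). The dependence on accuracy that Grazzi et al. (2023) obtained for the whole bilevel procedure also carries over.

**Corollary 5.2.** *Assume A(1) and B, $f(\lambda_0)-\inf f\le\Delta_f$, and $\sup_\lambda\|w_0-w(\lambda)\|\le R$. Let $\lambda_{i+1}=\lambda_i-\hat\nabla f(\lambda_i)/(8\kappa^3)$, with fresh samples and $t=k=b=n$. Then*

$$\frac1N\sum_{i<N}\mathbb E|\nabla f(\lambda_i)|^2\le\frac{16\kappa^3\Delta_f}{N}+\frac Cn,$$

*where $C$ depends only on $\kappa,R,s_0,s_1,s_2$. In particular, $O(\varepsilon^{-4})$ samples make the left side at most $\varepsilon^2$, uniformly in the norm and the dimensions.*

**Example 5.1 (Mean-field equilibria in $\ell_1$).** Let $\Phi(w,\lambda)=\operatorname{softmax}(Kw+Q\lambda)$, where $|K_{ij}|\le q$ and the rows of $Q$ have Euclidean norm at most $1$. As a map from $\ell_\infty$ to $\ell_1$, the softmax has first and second derivatives bounded by $1$ and $2$. So $\Phi$ satisfies Assumption A(1) in $\ell_1$, up to absolute constants.

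Draw indices $i,i'$ independently from the distribution $\Phi(w,\lambda)$, and put $\hat C=\frac12(e_i-e_{i'})(e_i-e_{i'})^\top$. Then $\hat\Phi=e_i$, $\hat J_1=\hat CK$ and $\hat J_2=\hat CQ$ satisfy Assumption B with absolute constants.

If $w_0=0$, the iterate $w_t$ has at most $t$ nonzero entries, so

$$\|w_t-w(\lambda)\|_1\ge1-te^{2+2|\lambda|}/d .$$

For $d\gg t$ the solver makes essentially no progress in norm. Yet SID has error $O(1/t+1/k+1/b)$ for every $E$ allowed by Assumption A(1).

## 6 Lower Bounds

In this section $m=1$ and $\lambda=0$. Let $\mathcal P(\|\cdot\|,\alpha)$ be the class of problems satisfying A($\alpha$) and B with $q=1/2$, $s_0=s_1=s_2=2$ and $\|w(0)\|\le1$. An *estimator* knows the norm and the functions $E,\hat\Phi,\hat J_1,\hat J_2$. It observes $n$ independent copies of $\zeta$, whose law is unknown. This covers every algorithm that makes $n$ oracle calls.

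The first result shows that Theorem 5.1 cannot be derived from norm errors, whichever solvers are used.

**Proposition 6.1.** *For every even $D$ there is a norm on $\mathbb R^{2D+1}$ such that, for $n\le D/4$, all estimators $\hat w,\hat v$ satisfy*

$$\sup_{\mathcal P(\|\cdot\|,1)}\mathbb E\|\hat w-w(0)\|\ge\tfrac12,\qquad\sup_{\mathcal P(\|\cdot\|,1)}\mathbb E\|\hat v-v(w(0),0)\|_*\ge\tfrac14 .$$

Next, let $\mathcal R_n(\|\cdot\|,\alpha)=\inf_{Y}\sup_{\mathcal P(\|\cdot\|,\alpha)}\mathbb E(Y-f'(0))^2$, where $Y$ ranges over estimators.

**Theorem 6.2 (Minimax rates).** *For $\alpha\in[0,1]$, $n\ge3$ and $d\ge11$, up to universal constants,*

$$\mathcal R_n(\ell_\infty^d,\alpha)\asymp\min\Big\{\frac{\log d}{n},\ n^{-\frac{2\alpha}{1+\alpha}}\Big\},\qquad\sup_{d,\ \|\cdot\|}\mathcal R_n(\|\cdot\|,\alpha)\asymp n^{-\frac{2\alpha}{1+\alpha}}.$$

*Both rates are attained by SID with the solvers (5) and $t=k=b=\lfloor n/3\rfloor$.*

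SID only queries the problem at the given $\lambda$, yet its worst-case accuracy is set by the regularity of the problem at other values of $\lambda$. For $\alpha=0$ no estimator is consistent uniformly over norms, and only $\alpha=1$ gives the Euclidean rate.

Finally, Grazzi et al. (2021) allow Lipschitz samples whose variance grows with $w$. In a general norm this can make SID fail.

**Proposition 6.3.** *For every $\gamma\ge4$ and $t\ge\gamma^2$ there is a problem in $\ell_1$ that satisfies A(1) with $q=0$, has $\|\partial_1\hat\Phi\|\le4$, $\partial_2\hat\Phi=0$ and $\mathbb V[\hat\Phi(w(0),0,\zeta)]\le36$, and on which SID with the step sizes (4), started at $w_0=w(0)$, has $\mathrm{MSE}\ge1/4$.*

## 7 Conclusions and Future Work

The accuracy of SID is governed by weak errors of its solvers, and these do not depend on the geometry of the lower-level space. For smooth problems this gives the Euclidean rate in every norm, and under Hölder regularity it gives the minimax rate.

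Two questions remain open. We do not know whether the factor $m$ in Theorem 3.1(ii) is needed for $0<\alpha<1$. Also, Proposition 6.3 concerns SID only, so another method might retain a norm-free rate when the noise grows with the iterate.

---

# Supplementary Material

## A Main Proofs

We begin with three lemmas, and then prove the results in the order in which they were stated. Throughout, $r=1/(4\kappa^2)$.

**Lemma A.1.** *Under A($\alpha$), we have $\|v\|_*\le\kappa$, $|G|\le2\kappa$ and*

$$|G(w,\lambda)-G(w',\lambda')|\le4\kappa^2\|w-w'\|+2\kappa^2|\lambda-\lambda'|+2\kappa|\lambda-\lambda'|^\alpha,$$

*where the last term is absent if $\lambda=\lambda'$.*

*Proof.* The Neumann series gives $\|(I-\partial_1\Phi)^{-1}\|\le\kappa$, and the first two bounds follow. Since $\partial_2\Phi$ is $1$-Lipschitz in $w$, integrating along the segment from $\lambda$ to $\lambda'$ gives

$$\|\Phi(w',\lambda')-\Phi(w',\lambda)-\Phi(w,\lambda')+\Phi(w,\lambda)\|\le\|w-w'\|\,|\lambda-\lambda'|.$$

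Letting $w'\to w$ shows that $\partial_1\Phi$ is $1$-Lipschitz in $\lambda$. The same argument applies to $\nabla_1E$.

Mark evaluation at $(w',\lambda')$ by a prime. From

$$(I-\partial_1\Phi^\top)(v-v')=\nabla_1E-\nabla_1E'+(\partial_1\Phi-\partial_1\Phi')^\top v'$$

we get $\|v-v'\|_*\le2\kappa^2(\|w-w'\|+|\lambda-\lambda'|)$. The claim now follows from

$$G-G'=\nabla_2E-\nabla_2E'+(\partial_2\Phi-\partial_2\Phi')^\top v+(\partial_2\Phi')^\top(v-v').\qquad∎$$

Fix $\lambda$. For $w\in\mathbb R^d$ and $u\in\mathbb R^m$, let $y(w,u)$ be the unique solution of

$$y=\Phi(y,\lambda+u)+w-\Phi(w,\lambda),$$

and set $F(w,u)=E(y(w,u),\lambda+u)$. Note that $y(w,0)=w$ and $F(w^*,u)=f(\lambda+u)$.

**Lemma A.2 (The shifted problem).** *Under A($\alpha$), $F$ is continuously differentiable and the following hold.*

*(a) $\nabla_2F(w,u)=G(y(w,u),\lambda+u)$. In particular, $\nabla_2F(w,0)=G(w,\lambda)$.*

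*(b) $|\nabla_2F(w,u)-\nabla_2F(w,u')|\le6\kappa^3|u-u'|+2\kappa|u-u'|^\alpha$ for all $u\ne u'$.*

*(c) If $|u|\le2r$, then $\nabla_1F(\cdot,u)$ is $9\kappa$-Lipschitz and $\nabla_2F(\cdot,u)$ is $8\kappa^2$-Lipschitz.*

*Proof.* Write $J_y=\partial_1\Phi(y,\lambda+u)$ and $J_w=\partial_1\Phi(w,\lambda)$. By the implicit function theorem, $y$ is continuously differentiable and

$$\partial_2y=(I-J_y)^{-1}\partial_2\Phi(y,\lambda+u),\qquad(I-J_y)\,\partial_1y=I-J_w. \tag{6}$$

The first identity gives (a), and shows that $y$ is $\kappa$-Lipschitz in $u$. Lemma A.1 then gives (b).

Let $|u|\le2r$. We have $\|J_y-J_w\|\le\|y-w\|+|u|\le2\kappa|u|$. Since $\partial_1y=I+(I-J_y)^{-1}(J_y-J_w)$, it follows that

$$\|\partial_1y\|\le1+2\kappa^2|u|\le2.$$

So $y(\cdot,u)$ is $2$-Lipschitz, and $\nabla_2F(\cdot,u)$ is $8\kappa^2$-Lipschitz by (a) and Lemma A.1.

Put $y'=y(w',u)$. Subtracting the second identity in (6) at $w$ and at $w'$ gives

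$$(I-J_y)(\partial_1y-\partial_1y')=J_{w'}-J_w+(J_y-J_{y'})\,\partial_1y'.$$

Hence $\|\partial_1y-\partial_1y'\|\le5\kappa\|w-w'\|$. Therefore $\nabla_1F=(\partial_1y)^\top\nabla_1E(y,\lambda+u)$ is Lipschitz in $w$ with constant $5\kappa+4\le9\kappa$. ∎

**Lemma A.3 (Gap function).** *Let $U=\{u:|u|\le r\}$, and let $H(w,u)$ be continuously differentiable with $H(w,0)=0$. Suppose that, on $\mathbb R^d\times U$, $\nabla_1H$ is $L_1$-Lipschitz in $w$, and $\nabla_2H$ is $L_2$-Lipschitz in $w$ and $L_3$-Lipschitz in $u$. Suppose also that $\delta(w):=\nabla_2H(w,0)$ satisfies $|\delta(w)|\le3L_3r$. Define*

$$\Gamma(w)=\max_{u\in U}\big\{H(w,u)-L_3|u|^2\big\}.$$

*Then*

$$\frac{|\delta(w)|^2}{6L_3}\le\Gamma(w)\le\frac{|\delta(w)|^2}{2L_3}. \tag{7}$$

*Moreover, for every $w$ there is $g$ with $\|g\|_*\le L_2r$ and*

$$\Gamma(w+x)\le\Gamma(w)+\langle g,x\rangle+\tfrac12\big(L_1+L_2^2/L_3\big)\|x\|^2\quad\text{for all }x. \tag{8}$$

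*Proof.* On $U$ we have $|H(w,u)-\langle\delta(w),u\rangle|\le L_3|u|^2/2$. Maximizing over $u$ gives the upper bound in (7). The choice $u=\delta(w)/(3L_3)\in U$ gives the lower bound.

Integrating $\nabla_2H$ along a segment in $U$ yields

$$|H(w+x,u)-H(w+x,u')-H(w,u)+H(w,u')|\le L_2\|x\|\,|u-u'|. \tag{9}$$

Let $\bar u$ attain $\Gamma(w)$, and put $g=\nabla_1H(w,\bar u)$. By (9) with $u'=0$, we have $\|g\|_*\le L_2r$.

The function $u\mapsto H(w,u)-L_3|u|^2$ is $L_3$-strongly concave on $U$, so it is at most $\Gamma(w)-\frac{L_3}2|u-\bar u|^2$. Using (9) with $u'=\bar u$, we obtain for every $u\in U$

$$\begin{aligned}H(w+x,u)-L_3|u|^2&\le\big[H(w,u)-L_3|u|^2\big]+\big[H(w+x,\bar u)-H(w,\bar u)\big]+L_2\|x\||u-\bar u|\\&\le\Gamma(w)+\langle g,x\rangle+\tfrac{L_1}2\|x\|^2+L_2\|x\||u-\bar u|-\tfrac{L_3}2|u-\bar u|^2 .\end{aligned}$$

The last two terms sum to at most $L_2^2\|x\|^2/(2L_3)$, which proves (8). ∎

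### A.1 Proofs of Section 3

**Proof of Theorem 3.1.** (i) Let

$$H(w,u)=F(w,u)-F(w,0)-\langle\nabla f(\lambda),u\rangle,$$

so that $\delta(w)=G(w,\lambda)-\nabla f(\lambda)$. Since $F(w,0)=E(w,\lambda)$, Lemma A.2 allows

$$L_1=10\kappa,\qquad L_2=8\kappa^2,\qquad L_3=8\kappa^3.$$

We have $|\delta|\le4\kappa\le3L_3r$, so Lemma A.3 applies. Here $L_2r=2$ and $\frac12(L_1+L_2^2/L_3)=9\kappa$. By (7), $\Gamma\ge0$ and $\Gamma(w^*)=0$. Hence $V=\Gamma/(9\kappa)$ is a test function, and (7) gives $|\delta|^2\le432\kappa^4V$. Taking expectations proves (i).

(ii) It suffices to treat $m=1$, since the argument can be applied to $u\mapsto F(w,ue_i)$ for each $i\le m$. If $\rho>1$ the claim follows from $|G|\le2\kappa$, so assume $\rho\le1$. For $h\in(0,r]$ define

$$F_h(w,u)=\frac1h\int_0^hF(w,u+s)\,ds,\qquad H(w,u)=F_h(w,u)-F_h(w,0)-u\,\nabla_2F_h(w^*,0).$$

The derivative of $\nabla_2F_h$ in $u$ is $(\nabla_2F(w,u+h)-\nabla_2F(w,u))/h$. So Lemma A.2 allows

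$$L_1=18\kappa,\qquad L_2=8\kappa^2,\qquad L_3=8\kappa^3h^{\alpha-1}.$$

Again $|\delta|\le4\kappa\le3L_3r$ and $\delta(w^*)=0$. As in (i), $V=\Gamma/(13\kappa)$ is a test function, and $\delta^2\le624\kappa^4h^{\alpha-1}V$.

By Lemma A.2(b), $|\nabla_2F_h(w,0)-G(w,\lambda)|\le8\kappa^3h^\alpha$ for every $w$. Thus $\delta(w)$ is within $16\kappa^3h^\alpha$ of $G(w,\lambda)-\nabla f(\lambda)$, and

$$\mathbb E|G(W,\lambda)-\nabla f(\lambda)|^2\le1248\,\kappa^4h^{\alpha-1}\rho+512\,\kappa^6h^{2\alpha}.$$

With $h=r\rho^{1/(1+\alpha)}$, the right side is at most $(4992+512)\kappa^6\rho^{2\alpha/(1+\alpha)}$. ∎

We will use the following fact twice. If a random $d\times m$ matrix $M$ is independent of $\Delta$, conditioning on $M$ gives

$$\mathbb E|M^\top\Delta|^2\le\mathbb E\|M\|^2\,\mathcal N(\Delta). \tag{10}$$

**Proof of Theorem 3.2.** Condition on $w_t=w$, and write $B=\partial_2\Phi(w,\lambda)$ and $v_k=v_k(w)$. Then

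$$\hat\nabla f(\lambda)-G(w,\lambda)=B^\top(v_k-v(w,\lambda))+\frac1b\sum_{i=1}^b\big(\hat J_2(w,\lambda,\zeta_i)-B\big)^\top v_k .$$

Given $v_k$, the terms of the sum are independent and centered. Also, $\mathcal N(v_k)\le2\sigma(k)+2\kappa^2$. By (10), the conditional second moment of the display is at most $\sigma(k)+2s_2^2(\sigma(k)+\kappa^2)/b$. Therefore

$$\mathrm{MSE}\le2\,\mathbb E|G(w_t,\lambda)-\nabla f(\lambda)|^2+2\sigma(k)+\frac{4s_2^2(\kappa^2+\sigma(k))}{b}, \tag{11}$$

and Theorem 3.1 completes the proof. ∎

### A.2 Proofs of Section 4

Let $a_j=1-\eta_j/\kappa=1-2/(\gamma+j)$. By (4), $\eta_j\le\frac12$ and $a_j\in[\frac12,1]$. For a horizon $t$ and $0\le j\le t$, set

$$P_j=\prod_{i=j}^{t-1}a_i=\frac{(\gamma+j-2)(\gamma+j-1)}{(\gamma+t-2)(\gamma+t-1)}.$$

For $j<t$ we have $P_{j+1}\le(\gamma+j)^2/(\gamma+t-1)^2$. Consequently

$$P_0\le\Big(\frac\gamma{\gamma+t}\Big)^2,\qquad\sum_{j<t}\eta_j^2P_{j+1}\le\frac{4\kappa^2t}{(\gamma+t-1)^2}\le\frac{4\kappa^2}{\gamma+t}. \tag{12}$$

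**Proof of Theorem 4.1.** The map $S_j(w)=w+\eta_j(T(w)-w)$ is $a_j$-Lipschitz, has an $\eta_j$-Lipschitz Jacobian, and fixes $w^*$. Let $\Psi_t$ be the identity and $\Psi_j=\Psi_{j+1}\circ S_j$. Then $\Psi_j$ is $P_j$-Lipschitz.

We claim that $\partial\Psi_j$ is $2\kappa P_j$-Lipschitz. This is clear for $j=t$. If it holds for $j+1$, the chain rule bounds the Lipschitz constant of $\partial\Psi_j$ by

$$2\kappa P_{j+1}a_j^2+P_{j+1}\eta_j=\kappa P_{j+1}(2a_j^2+1-a_j)\le2\kappa P_{j+1}a_j,$$

because $(2a_j-1)(a_j-1)\le0$. The claim follows by backward induction.

Put $z_j=\Psi_j(w_j)$. Then $z_t=w_t$ and

$$z_{j+1}-z_j=\Psi_{j+1}\big(S_j(w_j)+\eta_j\xi_j\big)-\Psi_{j+1}\big(S_j(w_j)\big).$$

Let $\mathbb E_j$ denote expectation given $\xi_0,\dots,\xi_{j-1}$. The first-order term of this difference has conditional mean zero. Hence

$$\|z_{j+1}-z_j\|\le P_{j+1}\eta_j\|\xi_j\|,\qquad\|\mathbb E_j[z_{j+1}-z_j]\|\le\kappa P_{j+1}\eta_j^2\,\mathbb E_j\|\xi_j\|^2 .$$

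Let $V$ be a test function. Applying (3) at $z_j$ gives

$$\begin{aligned}\mathbb E_jV(z_{j+1})&\le V(z_j)+\kappa^{-1}\|\mathbb E_j[z_{j+1}-z_j]\|+\mathbb E_j\|z_{j+1}-z_j\|^2\\&\le V(z_j)+2\eta_j^2P_{j+1}\,\mathbb E_j\|\xi_j\|^2 .\end{aligned}$$

Finally, $V(z_0)\le\|z_0-w^*\|^2\le P_0^2\|w_0-w^*\|^2$. Take expectations, sum over $j$, and use (12). ∎

**Proof of Theorem 4.2.** Let $\Delta_j=v_j-v^*$, $N_j=\mathcal N(\Delta_j)$ and $A_j=(1-\eta_j)I+\eta_jJ$, so that $\|A_j\|\le a_j$. For a fixed $M$ with $\|M\|\le1$,

$$M^\top\Delta_{j+1}=(A_jM)^\top\Delta_j+\eta_j\big((Z_j-J)M\big)^\top v_j .$$

The two terms lie in the Euclidean space $\mathbb R^m$, and the second is centered given $v_j$. Their second moments therefore add. Since $\|v^*\|_*\le\kappa$, we have $\mathcal N(v_j)\le2N_j+2\kappa^2$. Applying (10) and taking the supremum over $M$ gives

$$N_{j+1}\le a_j^2N_j+2\eta_j^2s_1^2(N_j+\kappa^2).$$

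The condition on $\gamma$ gives $2\eta_j^2s_1^2\le1/(\gamma+j)\le a_j(1-a_j)$. Hence $N_{j+1}\le a_jN_j+2\kappa^2s_1^2\eta_j^2$. With $N_0\le\kappa^2$ and (12) at horizon $k$, we conclude that

$$N_k\le\kappa^2\Big(\frac\gamma{\gamma+k}\Big)^2+\frac{8\kappa^4s_1^2}{\gamma+k}\le\frac{2\kappa^2\gamma}{\gamma+k}.\qquad∎$$

### A.3 Proofs of Section 5

**Proof of Corollary 5.2.** By Lemma A.2(b) at $w=w^*$, $\nabla f$ is $8\kappa^3$-Lipschitz. The descent lemma gives

$$16\kappa^3\big(f(\lambda_{i+1})-f(\lambda_i)\big)\le-|\nabla f(\lambda_i)|^2+|\hat\nabla f(\lambda_i)-\nabla f(\lambda_i)|^2 .$$

Apply Theorem 5.1 conditionally on $\lambda_i$, take expectations, and sum over $i$. ∎

### A.4 Proofs of Section 6

**Proof of Proposition 6.1.** Write $w=(x,y,z)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$, and let $\|w\|=\max\{\|x\|_1,\|y\|_\infty,|z|\}$. Fix any $\theta\in[-1,1]^D$. Let $\zeta$ have the uniform law $\pi$ on an unknown set $S\subset\{1,\dots,D\}$ of size $D/2$, and put

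$$\hat\Phi(w,\lambda,\zeta)=\big(e_\zeta,\ \lambda\theta,\ \tfrac12\sin y_\zeta\big),\qquad E(w,\lambda)=z .$$

The Jacobian $\partial_1\Phi$ has norm at most $\frac12$ and is $\frac12$-Lipschitz, and $\partial_2\Phi$ is constant with norm at most $1$. The three variances are at most $4$, $1$ and $0$. Moreover,

$$w(0)=(\pi,0,0),\qquad v(w(0),0)=(0,\pi/2,1).$$

So these problems lie in $\mathcal P(\|\cdot\|,1)$. The dual norm dominates the $\ell_1$ norm of the middle block. It therefore suffices to show that every estimator $\hat\pi$ has $\mathbb E\|\hat\pi-\pi\|_1\ge\frac12$ when $S$ is uniformly random.

Let $O$ be the set of observed indices, so that $|O|\le D/4$. Given the data, each $i\notin O$ lies in $S$ with probability

$$\frac{D/2-|O|}{D-|O|}\in\Big[\frac13,\frac12\Big].$$

Each such index contributes at least $\frac13\cdot\frac2D$ to the conditional expected error, and there are at least $3D/4$ of them. ∎

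**Proof of Theorem 6.2.** *Upper bounds.* Theorems 4.1 and 4.2 give $\rho(t),\sigma(k)=O(1/n)$. Theorem 3.2 then gives $\mathrm{MSE}=O(n^{-2\alpha/(1+\alpha)})$ in every norm.

In $\ell_\infty^d$, take $p=\log d\ge2$, so that $\|x\|_\infty\le\|x\|_p\le e\|x\|_\infty$. We use the $(p-1)$-smoothness of $\frac12\|\cdot\|_p^2$ with respect to $\|\cdot\|_p$ (Beck, 2017, Chapter 5). It states that, with $g$ the gradient of $\|\cdot\|_p^2$ at $z$,

$$\|z+x\|_p^2\le\|z\|_p^2+\langle g,x\rangle+(p-1)\|x\|_p^2,\qquad|\langle g,x\rangle|\le2\|z\|_p\|x\|_p .$$

It follows that

$$V(w)=\frac{\min\{\|w-w^*\|_p^2,\ \kappa^{-2}\}}{e^2p}$$

is a test function. Indeed, where $\|w-w^*\|_p\le1/\kappa$ the two inequalities above give (3), and elsewhere $V$ is maximal, so (3) holds with $g=0$. By Lemma A.1,

$$|G(w,0)-f'(0)|^2\le16\kappa^4\min\{\|w-w^*\|_\infty^2,\kappa^{-2}\}\le16e^2p\,\kappa^4V(w).$$

Now (11) gives $\mathrm{MSE}=O(\log d/n)$.

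*Lower bound in $\ell_\infty^d$.* We use Le Cam's method with a mixture (Tsybakov, 2009, Chapter 2). Set

$$\varepsilon^2=\min\Big\{\frac{\log(d/4)}n,\ n^{-\frac{2\alpha}{1+\alpha}}\Big\},\qquad D=\lceil4e^{n\varepsilon^2}\rceil,\qquad h=\frac1{n\varepsilon},\qquad\beta=6n\varepsilon .$$

These choices give

$$n\varepsilon^2\ge1,\qquad h\le\varepsilon\le1,\qquad\varepsilon\le h^\alpha,\qquad D\le d,\qquad\log D\le3n\varepsilon^2.$$

Define

$$\psi(w)=\frac1\beta\log\Big(\frac1D\sum_{j=1}^De^{\beta w_j}\Big),\qquad E(w,\lambda)=\frac{h\varepsilon}7\,\sin\frac\lambda h\,\sin\frac{\psi(w)}\varepsilon .$$

We check Assumption A($\alpha$) for $E$. We have $\|\nabla\psi\|_1=1$. The Hessian of $\psi$ is $\beta$ times a covariance form, so $\nabla\psi$ is $\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Thus $\nabla_1E$ is bounded by $h/7$, and it is Lipschitz in $w$ with constant $h(\beta+1/\varepsilon)/7\le1$. Next, $\nabla_2E$ is bounded by $\varepsilon/7$ and is $\frac17$-Lipschitz in $w$. Its increment in $\lambda$ is at most

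$$\frac\varepsilon7\min\Big\{2,\frac{|\lambda-\lambda'|}h\Big\}\le\frac{2\varepsilon}{7h^\alpha}|\lambda-\lambda'|^\alpha\le|\lambda-\lambda'|^\alpha .$$

Let $\hat\Phi(w,\lambda,\zeta)=\zeta\in\{-1,1\}^d$. Let $\mathbb P_0$ be the uniform law, and for $1\le j\le D$ let $\mathbb P_j$ have density $1+\varepsilon\zeta_j$ with respect to $\mathbb P_0$. The corresponding fixed points are $0$ and $\varepsilon e_j$, and all these problems lie in $\mathcal P(\ell_\infty^d,\alpha)$.

We have $\psi(0)=0$ and $\varepsilon/2\le\varepsilon-(\log D)/\beta\le\psi(\varepsilon e_j)\le\varepsilon$. So $f'(0)=0$ under $\mathbb P_0$, while under every $\mathbb P_j$ it takes a common value

$$\tau\ge\frac{\varepsilon\sin(1/2)}7\ge\frac\varepsilon{15}.$$

The mixture $\bar{\mathbb P}=\frac1D\sum_{j=1}^D\mathbb P_j^{\otimes n}$ satisfies

$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0^{\otimes n})=\frac{(1+\varepsilon^2)^n-1}D\le\frac14,$$

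so its total variation distance from $\mathbb P_0^{\otimes n}$ is at most $\frac14$. Since $Y^2+(Y-\tau)^2\ge\tau^2/2$, every estimator $Y$ satisfies

$$\mathbb E_0Y^2+\bar{\mathbb E}(Y-\tau)^2\ge\tfrac38\tau^2 .$$

Hence $\mathcal R_n(\ell_\infty^d,\alpha)\ge\frac3{16}\tau^2\ge\varepsilon^2/1200$. As $\log(d/4)\asymp\log d$ for $d\ge11$, this proves the first claim. Taking $d$ large gives the lower bound in the second. ∎

**Proof of Proposition 6.3.** Let $D=5t^2$, and write $w=(w^0,w^1,\dots,w^D)$. Let $\zeta=(\varsigma,\iota)$, where $\varsigma$ is a uniform sign and $\iota$ is an independent uniform index in $\{1,\dots,D\}$. Put

$$\varphi(w)=1+2\sum_{i=1}^D\sqrt{(w^i)^2+D^{-2}},\qquad\hat\Phi(w,\lambda,\zeta)=\varsigma\,\varphi(w)(e_0+e_\iota),\qquad E(w,\lambda)=\sin\lambda\,\tanh w^0 .$$

Then $\Phi=0$, $\kappa=1$, $w(0)=0$ and $f'(0)=0$. The stated bounds hold because $\varphi(0)=3$ and $\|\nabla\varphi\|_\infty\le2$. Since $\partial_2\hat\Phi=0$, SID returns $\tanh w_t^0$.

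With probability at least $1-t^2/(2D)=0.9$, the indices $\iota_0,\dots,\iota_{t-1}$ are distinct. On this event, $\mu_j=\sum_{i\ge1}|w_j^i|$ satisfies $\mu_{j+1}\ge(1-\eta_j)\mu_j+\eta_j(1+2\mu_j)$. Therefore

$$\varphi(w_j)\ge1+\mu_j\ge\prod_{i<j}(1+\eta_i)=\frac{(\gamma+j)(\gamma+j+1)}{\gamma(\gamma+1)} .$$

As $t\ge\gamma^2$, we get $\eta_{t-1}\varphi(w_{t-1})\ge2(\gamma+t)/(\gamma(\gamma+1))\ge1$. So at least one of the two values of the last sign gives $|w_t^0|\ge1$, and

$$\mathrm{MSE}\ge0.9\cdot\tfrac12\cdot\tanh^2(1)>\tfrac14.\qquad∎$$
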